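# How hard is it to find a good rotation of a filter basis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse image priors are difficult to learn because their partition function is intractable. The basis rotation algorithm of Weiss and Freeman avoids it by searching only over rotations of a fixed filter basis. What remains is to find the rotation of least energy on the training patches, and no approximation guarantee is known for this step.

We prove two worst-case lower bounds for it, assuming P ≠ NP. (1) For every non-Gaussian finite scale mixture, the energy bound of Weiss and Freeman places all rotations within an explicit constant Γ of the optimum, per filter response. No polynomial time algorithm can guarantee Γ − ε. (2) For the energy $|u|^p$ with any $0<p<2$, no polynomial time algorithm approximates the least energy within any constant factor. This includes the convex $\ell_1$ energy, and it extends to the log cosh and Student t energies. The range of $p$ is exact, since a random rotation achieves a constant factor for $p\ge2$. Results (1) and (2) hold even for exactly whitened data.

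## 1. Introduction

A Field of Experts [18] assigns to an image $x$ the probability

$$\Pr(x)=\frac1Z\exp\Big(-\sum_{i,k}E(w_{ik}^Tx)\Big),\tag{1}$$

where $w_{ik}$ is the $k$th filter placed at pixel $i$. We normalize the energy so that $E(0)=0$.

Weiss and Freeman [21] studied this model when $e^{-E}$ is a Gaussian scale mixture (GSM). They bounded $\ln Z$ above and below by quantities that do not change when a basis $B$ of $K$ filters is replaced by $BR$, with $R$ orthogonal. They then proposed to learn $R$ alone. If the rows of a $T\times K$ matrix $X$ hold the responses of the basis to $T$ training patches, the task is to minimize

$$\mathcal E(R)=\sum_{t=1}^T\sum_{k=1}^K E\big((XR)_{tk}\big),\qquad R^TR=I.\tag{2}$$

We write OPT for the minimum. For a complete product of experts with orthonormal filters, (2) is the negative log likelihood up to a constant [21, Corollary 3]. It is also the rotation step of independent component analysis [12] and the objective of orthogonal dictionary learning.

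The EM iteration of [21] is fast, but it carries no guarantee on the value it reaches. We ask whether any efficient method could carry one.

When the data follow a random sparse model, efficient recovery is possible [4, 19]. In the worst case, Tillmann [20], building on Gottlieb and Neylon [10], showed that dictionary learning is hard to approximate when sparsity is the number of nonzero coefficients. Razaviyayn, Tseng and Luo [17] proved NP-hardness of a least squares formulation. Neither result concerns orthogonal dictionaries.

For a single filter, Bhattiprolu, Guruswami, Lee and Ren [6] ruled out every constant factor, again for the number of nonzeros. Less is known when the count is replaced by a norm. Clarkson and Woodruff [7] proved NP-hardness of $\ell_p$ subspace fitting, $1\le p<2$, within a factor $1+1/\mathrm{poly}$. The constant factor lower bounds of Barak et al. [5] for related norm ratios use assumptions stronger than P ≠ NP. *Maximizing* the $\ell_1$ energy over rotations does admit a constant factor algorithm [15]. We know of no earlier inapproximability result for (2).

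We give two. The first finds the exact additive threshold for finite GSMs, which turns out to be the constant in the bounds of [21]. The second excludes every constant factor for $|u|^p$, $0<p<2$. Its proof does not need good individual filters to be hard to find. The difficulty comes from choosing good filters that are mutually orthogonal.

## 2. Analysis

All reductions below are deterministic and run in polynomial time. An algorithm for (2) returns a rational orthogonal matrix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the trace norm, and $\mathbf 1_a$ for a coordinate vector. We call $X$ *white* if $X^TX$ is a multiple of the identity.

We begin with what can be guaranteed without looking at the data. A finite GSM is a potential

$$e^{-E(u)}\propto\sum_{j=1}^J\frac{\pi_j}{\sigma_j}e^{-u^2/2\sigma_j^2},\qquad \pi_j>0,\quad 0<\sigma_1<\dots<\sigma_J .$$

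Put

$$\rho(u)=E(u)-\frac{u^2}{2\sigma_J^2},\qquad \Gamma=\ln\frac{\sum_j\pi_j/\sigma_j}{\pi_J/\sigma_J}.$$

The function $\rho$ increases continuously from $0$ to $\Gamma$ as $|u|$ goes from $0$ to $\infty$. The inequality $0\le\rho\le\Gamma$ is the Energy Bound Lemma of [21], and $\Gamma$ is $b-a$ in the notation of that paper.

**Observation 1:** For a finite GSM, every rotation satisfies $\mathcal E(R)\le \mathrm{OPT}+\Gamma TK$.

**Proof:** We have $\mathcal E(R)=\|X\|_F^2/2\sigma_J^2+TK\bar\rho(R)$, where $\bar\rho(R)\in[0,\Gamma]$ is the average of $\rho$ over the entries of $XR$. ∎

**Observation 2:** Let $E(u)=|u|^p$. If $p<2$, every rotation is within a factor $K^{1-p/2}$ of OPT. If $p\ge2$, a uniformly random rotation is within a factor $\mathbb E|\xi|^p$ in expectation, where $\xi$ is standard normal.

**Proof:** The energy of a unit row lies between $1$ and $K^{1-p/2}$. For $p\ge2$, a coordinate of a random unit vector has $p$th absolute moment at most $K^{-p/2}\mathbb E|\xi|^p$. ∎

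We will also need to whiten our instances.

**Observation 3:** Given an integer matrix $X$, let $\ell$ be the largest absolute row sum of $X^TX$. One can compute in polynomial time an integer matrix $X'$ with $X^TX+X'^TX'=\ell I$. For any positive integer $\kappa$, stacking $\kappa^2$ copies of $X$ on $\kappa X'$ gives a white matrix.

**Proof:** The matrix $\ell I-X^TX$ is diagonally dominant. It is therefore a nonnegative integer combination of matrices $ff^T$ with $f=\mathbf 1_i$ or $f=\mathbf 1_i\pm\mathbf 1_j$. The base 4 expansion writes each coefficient as a sum of $O(1+\log\ell)$ squares. ∎

### 2.1. Finite Gaussian scale mixtures

No efficient algorithm improves on Observation 1.

**Theorem 1:** Fix a finite GSM with $J\ge2$, and $0<\varepsilon<\Gamma/2$. It is NP-hard to distinguish $\min_R\bar\rho(R)\le\varepsilon$ from $\min_R\bar\rho(R)\ge\Gamma-\varepsilon$, even for white $X$. Consequently, unless P = NP, no polynomial time algorithm guarantees $\mathcal E(R)\le\mathrm{OPT}+(\Gamma-\varepsilon)TK$.

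The proof rests on a statement that does not involve the potential.

**Response Gap Lemma:** For every $\varepsilon\in(0,1/2)$ the following problem is NP-hard. The input is an integer $T\times K$ matrix $X$ and an integer $\Theta$, with $K,\Theta\ge1/\varepsilon$ and $\|X\|\le\Theta^6$. One must distinguish:

- YES: for some rotation $R$, at least a fraction $1-\varepsilon$ of the entries of $XR$ have modulus at most $1/\Theta$.
- NO: for every rotation $R$, at least a fraction $1-\varepsilon$ have modulus at least $\Theta$.

**Proof of Lemma:** Fix an integer $g\ge5/\varepsilon$. We use the following result of Arora, Babai, Stern and Sweedyk [2]. Given an integer system $Az=f$ in $n$ unknowns and an integer $h\ge1$, it is NP-hard to distinguish whether some $z^*$ violates at most $h$ equations or every $z$ violates at least $g^2h$. Real and rational unknowns are equivalent here, and $z^*$ can be taken of polynomial bit length.

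*Step 1: many sparse directions.* Let $m=g^3n$. A filter is a pair $(\lambda,y)$, with $\lambda\in\mathbb R^m$ and $y=(y_1,\dots,y_{g^2})$, $y_j\in\mathbb R^n$. Thus $K=m+g^2n$, and $y$ has at most $K/g$ coordinates. Put $S_j(\lambda)=\sum_{e=1}^m e^{j-1}\lambda_e$. Form the following groups of linear forms:

- for each equation $i$, the group $\{(Ay_j-S_j(\lambda)f)_i: j\le g^2\}$;
- for each $e\le m$, $h$ copies of the group $\{\lambda_e\}$.

Call a group *active* if one of its forms is nonzero.

In the YES case, let $Y$ be the matrix whose $e$th column is $(e^{j-1}z^*)_{j}$. The vector $(\mathbf 1_e,Y\mathbf 1_e)$ activates at most $2h$ groups.

In the NO case, every vector with $\lambda\ne0$ activates at least $g^2h$ groups. If some $S_j(\lambda)\neq0$, this follows by considering $z=y_j/S_j(\lambda)$. Otherwise $\lambda$ is in the kernel of a Vandermonde matrix and has more than $g^2$ nonzero entries. A code plays a similar role in reductions to the minimum distance problem [8].

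*Step 2: amplification.* Select groups pairwise independently, each with a probability between $1/2gh$ and $1/gh$. A sample space of polynomial size suffices [1]. If at most $2h$ groups are active, an active group is selected with probability at most $2/g$. If at least $g^2h$ are active, Chebyshev's inequality shows that none is selected with probability at most $2/g$.

List the forms of all groups as $\ell_1,\dots,\ell_L$. For every sample point and every $u\in\{1,\dots,gL\}$, create the row $\sum u^l\ell_l$, summed over the selected forms. These $T$ rows make an integer matrix $[X_1\ X_2]$ acting on $(\lambda,y)$. A nonzero polynomial of degree at most $L$ has at most $L$ roots, so:

- in the YES case, at most a fraction $2/g$ of the entries of $X_1+X_2Y$ are nonzero;
- in the NO case, $X_1\lambda+X_2y$ has at most $3T/g$ zero entries whenever $\lambda\neq0$.

*Step 3: rotations.* In the NO case, any set $I$ of more than $3T/g$ rows spans all the forms $\lambda_e$. By Cramer's rule we can compute in advance an integer $\Theta$, of polynomial bit length, such that

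$$\|\lambda\|\le\frac\Theta2\max_{t\in I}|(X_1\lambda+X_2y)_t|\tag{3}$$

for all such $I$ and all $(\lambda,y)$. Enlarge $\Theta$ to exceed $g$, $\|[X_1\ X_2]\|$, and a priori bounds on $\|Y\|$ and $\|X_1+X_2Y\|$. Output

$$X=[\Theta^2X_1\ \ \Theta^5X_2].$$

In the NO case, apply (3) to $(\lambda,\Theta^3y)$. A filter with $\|\lambda\|>1/2$ has at most $3T/g$ responses of modulus below $\Theta$. The values $\|y\|^2$ of the columns of a rotation sum to at most $K/g$, so at most $2K/g$ columns have $\|\lambda\|\le1/2$. The fraction of entries below $\Theta$ is therefore at most $5/g$.

In the YES case, let $\delta=\Theta^{-3}$ and $H=(I+\delta^2Y^TY)^{-1/2}$. The $m$ columns of $\binom{I}{\delta Y}H$ are orthonormal, and we complete them to a rotation. Their responses are $\Theta^2(X_1+X_2Y)H$. Since $\|H-I\|\le\delta^2\Theta^2$, these differ from the entries of $\Theta^2(X_1+X_2Y)$ by at most $1/\Theta$. Counting the remaining columns too, the fraction of entries above $1/\Theta$ is at most $3/g$. ∎

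**Proof of Theorem 1:** Apply the lemma with parameter $\varepsilon'$. In the YES case $\min\bar\rho\le\rho(\varepsilon')+\varepsilon'\Gamma$. In the NO case $\min\bar\rho\ge(1-\varepsilon')\rho(1/\varepsilon')$. These bounds tend to $0$ and $\Gamma$ as $\varepsilon'\to0$.

Whiten by Observation 3, with $\kappa$ large enough that $\kappa X'$ supplies at most a fraction $\varepsilon'$ of the rows. This changes $\bar\rho$ by at most $\varepsilon'\Gamma$, which proves the first claim. An algorithm with the stated guarantee would decide the gap problem with parameter $\varepsilon/3$. ∎

The same threshold holds for the true likelihood of a Field of Experts, with the partition function included. As in [21], we add a fixed term $\epsilon_0\|x\|^2$ to the energy in (1) to ensure normalizability.

**Corollary 1:** Fix a finite GSM with $J\ge2$. The input is a periodic image and a basis of $K$ filters, which may be as large as the image. Every rotation has log likelihood within $\Gamma+K^{-1}\ln(\sigma_J/\sigma_1)$ of the best rotation, per response. Unless P = NP, no polynomial time algorithm guarantees $\Gamma-\varepsilon$ for any fixed $\varepsilon>0$.

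**Proof:** We have $u^2/2\sigma_J^2\le E(u)\le u^2/2\sigma_1^2$. So $Z$ lies between two Gaussian partition functions that do not depend on $R$. For an image of $n$ pixels their ratio is at most $(\sigma_J/\sigma_1)^n$. There are $nK$ responses, so Observation 1 gives the first claim.

For the second, take $X$ from the lemma and let the image be a unit impulse of size $T\times T$. Choose the $k$th basis filter so that its response at pixel $(t,t')$ is $X_{tk}$. The energy is then $T\mathcal E(R)$ plus a constant. The variation of $\ln Z$ per response is $O(1/K)$, which the lemma makes as small as we like. ∎

**Corollary 2:** For the Student t energy $E(u)=\ln(1+u^2)$, it is NP-hard to approximate OPT within any constant factor.

**Proof:** In the YES case of the lemma, $\mathrm{OPT}/TK\le1+13\varepsilon\ln\Theta$. In the NO case, $\mathrm{OPT}/TK\ge\ln\Theta$. The ratio tends to infinity as $\varepsilon\to0$. ∎

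### 2.2. Power energies

The preceding reduction needs very large responses to be cheap. Near its YES solution it also reduces to a regression problem, which is convex when $E$ is convex. Power energies require a different argument.

**Theorem 2:** Fix $0<p<2$ and let $E(u)=|u|^p$. It is NP-hard to approximate OPT within any constant factor, even when $X$ is white and has integer entries bounded by a polynomial in $K$. The same holds for every $E\geq0$ satisfying

$$c_1|u|^p-c_0\le E(u)\le c_2|u|^p+c_0\tag{4}$$

with positive constants $c_0,c_1,c_2$.

With $p=1$, condition (4) covers the log cosh, Huber and Charbonnier energies. We prove the theorem in Section 3.

**Corollary 3:** Consider a complete product of experts with orthonormal filters and potential $e^{-|u/\sigma|^p}$, $0<p<2$, where the common scale $\sigma$ is also fitted. Unless P = NP, no polynomial time algorithm comes within any fixed number of nats per response of the maximum log likelihood.

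**Proof:** After maximizing over $\sigma$, the log likelihood per response is a constant minus $\frac1p\ln(\mathcal E(R)/TK)$. ∎

## 3. The Reduction for Power Energies

The proof has three stages. We start from an exact cover problem. We turn it into the problem of choosing an orthonormal basis from an overcomplete dictionary. We then build training data on which a filter has low energy only if it is nearly sparse in that dictionary.

### 3.1. Fractional covers

We use the hardness of label cover [3, 9, 16]. For every $\gamma>0$ there are constants $L\ge2$, $D_0$ and $D_1$ for which the following is NP-hard. The input is a bipartite graph with left degree $D_0$ and right degree $D_1$, and a map $\pi_{uw}:[L]\to[L]$ on each edge. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. One must distinguish whether all edges can be satisfied or at most a fraction $\gamma$ can.

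The set system below is a variant of those in [2, 13].

**Cover Lemma:** For every $\beta\in(0,1)$ there are $\xi>0$ and $\Lambda$ for which the following is NP-hard. The input is a family of nonempty subsets of $[N]$, each of size at most $\Lambda$. Each element lies in at least one and at most $\Lambda$ of them. One must distinguish:

- YES: some of the sets partition $[N]$.
- NO: all weights $x_S\in[0,1]$ with $\sum_i\big|\sum_{S\ni i}x_S-1\big|\le\xi N$ satisfy $\sum_S|S|x_S^2<\beta N$.

**Proof:** Take label cover with $\gamma<\beta^2/800$ and $n_0$ left vertices. Let $W=\lceil2D_0L^2/\beta\rceil$. Create $W$ private elements for each left vertex, one element for each right vertex, and an element $(uw,j)$ for each edge and label. Then $n_0W\le N\le2n_0W$. The sets are

$$S_{u,a}=\{\text{private elements of }u\}\cup\{(uw,\pi_{uw}(a)):w\sim u\},$$
$$S_{w,j}=\{w\}\cup\{(uw,j'):u\sim w,\ j'\ne j\}.$$

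A labeling that satisfies every edge gives a partition.

Now suppose some weights violate the NO condition. The sets $S_{w,j}$ have total size at most $n_0D_0L^2\le\beta N/2$, and $|S_{u,a}|\le2W$. Hence $\sum_{u,a}x_{u,a}^2\ge\beta n_0/4$.

Call $|\sum_{S\ni i}x_S-1|$ the error of $i$, and let $\epsilon_u$ be the error of a private element of $u$. Then $\sum_u\epsilon_u\le2\xi n_0$ and $\sum_ax_{u,a}^2\le\max_ax_{u,a}+\epsilon_u$. For small $\xi$, the average of $\max_a x_{u,a}$ is therefore at least $\beta/5$. So at least a fraction $\beta/10$ of the left vertices have a label $a$ with $x_{u,a}\ge\beta/10$. Give them that label.

Call an edge $uw$ accurate if $w$ and all the elements $(uw,j)$ have error at most $\beta/40$. For small $\xi$, all but a fraction $\beta/20$ of the edges are accurate. On an accurate edge with $u$ labeled as above, subtracting the equations of $w$ and $(uw,\pi_{uw}(a))$ gives $x_{w,\pi_{uw}(a)}\ge\beta/20$. Also $\sum_jx_{w,j}\le2$.

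Label each $w$ at random in proportion to $x_{w,j}$, and assign any labels still undefined arbitrarily. The expected fraction of satisfied edges is at least $(\beta/20)(\beta/40)>\gamma$. ∎

### 3.2. Choosing a basis from a dictionary

Call a symmetric matrix *$s$-sparse* if its entries lie in $[-1,1]$ and each row has at most $s$ nonzero entries. Such a matrix has norm at most $s$. In the next lemma it is essential that $\eta$ and $\Lambda$ do not depend on $s$.

**Dictionary Lemma:** For every $\beta\in(0,1)$ there are $\eta>0$ and $\Lambda$ such that, for every $s\ge1$, the following is NP-hard for some constant $n_1$. The input is a $d\times M$ matrix $V$ with entries from a fixed finite set of rationals. Its columns $v_a$, called atoms, are unit vectors, and:

- (V1) $VV^T$ is diagonal, with integer diagonal entries in $[1,\Lambda]$. In particular $M\le\Lambda d$.
- (V2) $|v_a^Tv_b|\le1/s$ for $a\ne b$.
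- (V3) The support of each atom meets the supports of at most $n_1$ atoms.

One must distinguish:

- YES: some $d$ atoms are orthonormal.
- NO: every positive semidefinite $s$-sparse $Q$ with $\|VQV^T-I\|_*\le\eta d$ satisfies $\sum_aQ_{aa}^2<\beta d$.

**Proof:** Apply the Cover Lemma with $\beta/2$ to obtain $\xi$ and $\Lambda$. Set

$$\eta=\min\Big(\frac\xi2,\frac{\beta}{8\Lambda}\Big),\qquad \mu=\frac{\eta}{3s\Lambda^2}.$$

Let $n$ be a large constant and $d=nN$. Give each element $i$ its own $n$ coordinates, with coordinate projection $\Pi_i$. For each set $S$, choose an orthonormal basis $\{v_a:a\in\mathcal A_S\}$ of the range of $\sum_{i\in S}\Pi_i$. These vectors are the atoms. Then (V1) holds, (V3) holds with $n_1=\Lambda^3n$, and a partition gives $d$ orthonormal atoms.

We require two properties of the bases.

- (P1) If $a\in\mathcal A_S$ and $i\in S$, then $|v_a^T\Pi_iv_a-1/|S||\le\mu$. If $a\neq b$, then $|v_a^T\Pi_iv_b|\le\mu$ for all $i$.
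- (P2) If $Q$ is $s$-sparse and vanishes on the rows and columns in $\mathcal A_S$, then the numbers $v_a^TVQV^Tv_a$, $a\in\mathcal A_S$, have standard deviation at most $\mu$.

Property (P1) gives $|v_a^Tv_b|\le\Lambda\mu$ for $a\neq b$, and hence (V2).

*Constructing the bases.* Color the sets greedily so that, for each $S$, the sets meeting $S$ (including $S$) have distinct colors. Refine the coloring so that the color determines the size. The number of colors is bounded in terms of $\Lambda$.

For each color, draw an independent Haar matrix in $SO(n|S|)$. Use its columns for every set of that color, listing the elements of the set in increasing order. The conditions at $S$ depend only on the colors and the intersection pattern of the sets meeting $S$. The number of such patterns is bounded in terms of $\Lambda$. It therefore suffices to show that each pattern fails with probability tending to zero as $n\to\infty$.

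We use concentration of Haar measure [14, Theorem 5.17]. If $f$ is $L$-Lipschitz in the Frobenius norm on $SO(k)$, $k\ge3$, then

$$\Pr(|f-\mathbb Ef|>t)\le2e^{-ckt^2/L^2}$$

for an absolute constant $c>0$.

A pattern contributes $O(n^2)$ quantities to (P1). Each is 2-Lipschitz in one Haar matrix when the others are fixed, and has the required mean $1/|S|$ or $0$. So (P1) holds with $\mu/2$ in place of $\mu$, with probability tending to one.

For (P2), fix $Q$ and all matrices except the matrix $O$ of $S$. Put $k=n|S|$. Let $A$ be the traceless part of the compression of $VQV^T$ to the coordinates of $S$. It does not depend on $O$, and $\|A\|\le2\Lambda s$. The standard deviation in (P2) is $f(O)/\sqrt k$, where $f(O)$ is the Euclidean norm of the diagonal of $O^TAO$. This function is $4\Lambda s$-Lipschitz, and

$$\mathbb Ef^2=\frac{2\|A\|_F^2}{k+2}\le8\Lambda^2s^2 .$$

So the standard deviation exceeds $\mu/3$ with probability $e^{-\Omega(n^2)}$.

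Only $O(n)$ rows and columns of $Q$ matter at $S$. Rounding their entries toward zero to multiples of $\mu/(3\Lambda s)$ changes each $v_a^TVQV^Tv_a$ by at most $\mu/3$. There are $e^{O(n\log n)}$ rounded matrices. A union bound gives (P2) with $2\mu/3$ in place of $\mu$.

For large $n$, one choice of matrices therefore serves all patterns. We may take them rational, because there is slack in both properties and rational matrices are dense in $SO(k)$. They do not depend on the input, so they can be built into a deterministic reduction.

*The NO case.* Let $Q$ be positive semidefinite and $s$-sparse, and suppose $H=VQV^T-I$ has $\|H\|_*\le\eta d$. Let $x_S\in[0,1]$ be the mean of $Q_{aa}$ over $\mathcal A_S$.

At most $\Lambda^2n$ atoms involve a given element $i$. By (P1),

$$\Big|\operatorname{tr}(\Pi_iVQV^T)-n\sum_{S\ni i}x_S\Big|\le\mu s\Lambda^2n .$$

Also $\sum_i|\operatorname{tr}\Pi_iH|\le\eta nN$. So the weights $x_S$ have total error at most $(\eta+\mu s\Lambda^2)N\le\xi N$, and the Cover Lemma gives

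$$n\sum_S|S|x_S^2<\beta d/2.\tag{5}$$

Next we show that $Q_{aa}$ is nearly constant on each $\mathcal A_S$. For $a\in\mathcal A_S$ write $V^Tv_a=\mathbf 1_a+h_a$. The vector $h_a$ vanishes on $\mathcal A_S$ and has entries of modulus at most $\Lambda\mu$. We have

$$1+v_a^THv_a=Q_{aa}+2(Qh_a)_a+h_a^TQh_a .$$

The middle term has modulus at most $2s\Lambda\mu$. The last has standard deviation at most $\mu$, by (P2) applied to $Q$ with the rows and columns in $\mathcal A_S$ set to zero. Moreover, $\sum_a|v_a^THv_a|\le\Lambda\|H\|_*$ by (V1).

The total absolute deviation from the mean is at most twice that from any constant. Hence

$$\sum_S\sum_{a\in\mathcal A_S}|Q_{aa}-x_S|\le2\Lambda\eta d+6s\Lambda^2\mu d\le\beta d/2.\tag{6}$$

Finally,

$$\sum_aQ_{aa}^2=n\sum_S|S|x_S^2+\sum_S\sum_{a\in\mathcal A_S}(Q_{aa}-x_S)^2 .$$

Since $|Q_{aa}-x_S|\le1$, this is less than $\beta d$ by (5) and (6). ∎

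### 3.3. From a dictionary to training data

Filter responses are linear in the filter, but sparse codes in an overcomplete dictionary are not. We therefore give each filter auxiliary coordinates in which to supply its own code. A rotation must span these coordinates too, and the filters that do so are expensive. We make them rare by letting many copies of the dictionary share the same auxiliary coordinates.

*Constants.* Fix $C\ge1$ and let $\chi=1/(2-p)$. Put

$$\tau_0=(8C)^{-\chi},\qquad \tau_1=\tfrac12\Big(\frac{\tau_0^2}{48C}\Big)^\chi,\qquad\beta=\tau_1^4/4 .$$

Note that $2\tau_1\le\tau_0$. The Dictionary Lemma supplies $\eta$ and $\Lambda$. Put

$$\epsilon=\min\Big(\frac18,\frac{\beta\eta}{3\Lambda}\Big),\quad C_1=\frac C\epsilon,\quad\tau=C_1^{-\chi},\quad\nu=\min\Big(\frac{\tau_1}7,\frac{\epsilon\tau^2}{27}\Big),$$

$$t=\Big(\frac{\nu^2}{3\Lambda C_1}\Big)^\chi,\qquad s_1=\lceil3C_1t^{-p}\rceil,\qquad s=\lceil s_1^2/\nu^2\rceil .$$

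The lemma now supplies $n_1$ and an instance $V$.

Let $\bar p=\max(p,1)$. For $D$ a power of 4, let $q$ be the least power of 2 with

$$q\ge\frac{12C_1}\nu\Big(\frac{6D}\nu\Big)^{\bar p-1}.\tag{7}$$

Because $p<2$, the ratio $\Delta=D/q$ tends to infinity with $D$. Fix $D$ so that $\Delta\ge(5\Lambda n_1)^2$.

Choose positive rationals $\alpha,\omega$ with $\alpha^2+\omega^2=1$ and

$$\tfrac14\le qD\,(2\alpha^2/D)^p\le1 .\tag{8}$$

This is possible because $q\ge D^{p-1}$ and rational points are dense on the circle. None of these constants depends on the size of the instance.

*The sharing matrix.* The $q$-dimensional cube has a symmetric signed adjacency matrix whose square is $qI$ (Huang [11]). Split the coordinates of the $D$-dimensional cube into $\Delta$ groups of size $q$. Let $A_l$ be this matrix acting on the $l$th group, and put $U=[A_1\ \cdots\ A_\Delta]$.

The matrix $U$ has $P=2^D$ rows and $m=\Delta P$ columns, with entries in $\{0,\pm1\}$, and $UU^T=DI$. Each column has $q$ nonzero entries and each row has $D$. Two columns share at most two rows, because two vertices of a cube have at most two common neighbors.

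*The cost of a filter.* A filter is a vector

$$r=(\lambda_1,\dots,\lambda_m,\ y_1,\dots,y_P),\qquad\lambda_e\in\mathbb R^d,\quad y_j\in\mathbb R^M .$$

Thus $K=md+PM$, and $PM\le\Lambda md/\Delta$. We call the $\lambda_e$ the blocks of $r$.

Let $V^+=V^T(VV^T)^{-1}$. Define the codes of $r$ by

$$c_j=V^+\sum_eU_{je}\lambda_e+\frac{\omega\sqrt D}{\alpha}(I-V^+V)y_j .$$

They are linear in $r$ and satisfy

$$Vc_j=\sum_eU_{je}\lambda_e.\tag{9}$$

The cost of $r$ is

$$F(r)=\sum_e\|\lambda_e\|^p+\frac1q\sum_j\|c_j\|_p^p .$$

**Sharing Lemma:** In the YES case, some orthonormal basis of $\mathbb R^K$ has total cost at most $4md$. In the NO case, every orthonormal basis has total cost greater than $Cmd$.

**Proof in the YES case:** Let $\mathcal A$ index $d$ orthonormal atoms. Since $UU^T=DI$, the matrix

$$G=\begin{pmatrix}I-(1-\omega)U^TU/D&-\alpha U^T/\sqrt D\\ \alpha U/\sqrt D&\omega I\end{pmatrix}$$

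is orthogonal. For each $a\in\mathcal A$ and each column $(f,g)$ of $G$, take the filter with $\lambda_e=f_ev_a$ and $y_j=g_j\mathbf 1_a$. For each $a\notin\mathcal A$ and each $j$, take the filter with $y_j=\mathbf 1_a$ and all other parts zero. Together these form an orthonormal basis.

Consider the $md$ filters that come from a column $e\le m$ of $G$. Here $(Uf)_j=\omega U_{je}$, so $c_j=\omega U_{je}\mathbf 1_a$. The codes therefore cost at most 1. Block $e$ has norm at most 1. At most $qD$ other blocks are nonzero, each of norm at most $2\alpha^2/D$. By (8), $F\le3$.

Each of the other $PM$ filters has at most $D$ nonzero blocks, of norm $\alpha/\sqrt D$. It has at most one nonzero code. That code is a combination of $V^+V\mathbf 1_a$ and $(I-V^+V)\mathbf 1_a$ with coefficients of modulus at most $\sqrt D/\alpha$. Since $V^+V$ is an orthogonal projection, the code has norm at most $\sqrt D/\alpha$. By (V1) and (V3) it has at most $n_1$ nonzero entries. Using (8),

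$$F\le D^{1-p/2}\alpha^p+\frac{n_1}qD^{p/2}\alpha^{-p}\le\sqrt\Delta+4n_1\sqrt\Delta .$$

These filters cost at most $5\Lambda n_1md/\sqrt\Delta\le md$ in total. ∎

**Proof in the NO case:** Suppose an orthonormal basis $r_1,\dots,r_K$ has total cost at most $Cmd$. Write $\lambda_{ke}$ for block $e$ of $r_k$. Orthonormality gives

$$\sum_k\lambda_{ke}\lambda_{ke}^T=I_d\qquad\text{for every }e.\tag{10}$$

Call a pair $(k,e)$ *heavy* if $F(r_k)\le C_1$ and $\|\lambda_{ke}\|\ge\tau$. At most $\epsilon md$ filters cost more than $C_1$. The blocks of norm below $\tau$ have total squared norm at most $\tau^{2-p}Cmd=\epsilon md$. Hence

$$\sum_{(k,e)\text{ not heavy}}\|\lambda_{ke}\|^2\le2\epsilon md.\tag{11}$$

*Step 1: every heavy block has a code.* Fix a heavy pair and write $\lambda=\lambda_{ke}$. For each of the $q$ rows $j$ with $U_{je}\ne0$, consider the interference

$$\sum_{e'\ne e}|U_{je'}|\,\|\lambda_{ke'}\| .$$

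Blocks of norm at most $\nu/6D$ contribute at most $\nu/6$ to it. Every other block appears in at most two of these rows, and satisfies $\|\lambda_{ke'}\|\le(6D/\nu)^{\bar p-1}\|\lambda_{ke'}\|^p$. By (7), the average interference over the $q$ rows is at most $\nu/3$.

The average of $\|c_j\|_p^p$ over these rows is at most $F(r_k)$. By Markov's inequality, some row has interference at most $\nu$ and $\|c_j\|_p^p\le3F(r_k)$. For this row put $c=U_{je}c_j$. Equation (9) gives

$$\|Vc-\lambda\|\le\nu,\qquad\|c\|_p^p\le3F(r_k).\tag{12}$$

*Step 2: a sparse replacement for the code.* Let $I=\{a:|c_a|\ge t\}$, and let $\tilde c$ agree with $c$ on $I$ and vanish elsewhere. Then $|I|\le s_1$ and

$$\|c-\tilde c\|^2\le3C_1t^{2-p}=\nu^2/\Lambda .$$

It follows that $\|V\tilde c-\lambda\|\le2\nu$.

Let $V_I$ consist of the atoms indexed by $I$. By (V2), $V_I^TV_I$ is within $\nu$ of the identity in operator norm. Since $\nu<1/100$, we get $\|V_I\|\le1.1$, $\|\tilde c\|\le2$ and $\|V_I^T\lambda-\tilde c\|\le5\nu$.

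Obtain $z_{ke}\in\mathbb R^M$ from $V_I^T\lambda$ by padding with zeros and deleting the entries of modulus below $\nu/\sqrt{s_1}$. Then $\|z_{ke}-\tilde c\|\le6\nu$, so

$$\|z_{ke}-c\|\le7\nu,\qquad\|Vz_{ke}-\lambda_{ke}\|\le9\nu.\tag{13}$$

*Step 3: sparse matrices that nearly reproduce the identity.* Put

$$Q_e=\sum_{k:\,(k,e)\text{ heavy}}z_{ke}z_{ke}^T .$$

A nonzero entry of $z_{ke}$ in position $a$ equals $v_a^T\lambda_{ke}$, and $\sum_k(v_a^T\lambda_{ke})^2=1$ by (10). So the diagonal entries of $Q_e$ are at most 1, and position $a$ is nonzero for at most $s_1/\nu^2$ values of $k$. Thus $Q_e$ is positive semidefinite and $s$-sparse.

By (10) there are at most $md/\tau^2$ heavy pairs. By (13), replacing $\lambda_{ke}$ with $Vz_{ke}$ changes its outer product by at most $27\nu$ in trace norm. Together with (10) and (11), this gives

$$\sum_e\|VQ_eV^T-I\|_*\le2\epsilon md+\frac{27\nu}{\tau^2}md\le3\epsilon md .$$

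So at most $3\epsilon m/\eta$ values of $e$ have $\|VQ_eV^T-I\|_*>\eta d$. For these, we use $\sum_a(Q_e)_{aa}^2\le\Lambda d$. For the others, the Dictionary Lemma applies. Hence

$$\sum_e\sum_a(Q_e)_{aa}^2<2\beta md.\tag{14}$$

*Step 4: the diagonals must be large.* The $y$ parts of all the filters have total squared norm $PM$. So at most $2PM\le md/4$ filters have $\sum_e\|\lambda_{ke}\|^2<1/2$. At most $md/4$ filters cost more than $4C$. This leaves at least $md/2$ filters.

For each of them, the largest block satisfies $\|\lambda_{ke}\|^{2-p}\ge1/8C$. So $\|\lambda_{ke}\|\ge\tau_0\ge\tau$, and the pair is heavy. Its code has $\|c\|_p^p\le12C$ by (12), and

$$\|c\|\ge\|\tilde c\|\ge(\tau_0-2\nu)/1.1\ge\tau_0/2 .$$

Since $\|c\|^2\le\|c\|_\infty^{2-p}\|c\|_p^p$, we get $\|c\|_\infty\ge2\tau_1$. By (13), $\|z_{ke}\|_\infty\ge\tau_1$. Therefore

$$\sum_e\sum_a(Q_e)_{aa}^2\ \ge\sum_{(k,e)\text{ heavy}}\|z_{ke}\|_4^4\ \ge\ \frac{\tau_1^4}2md=2\beta md .$$

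This contradicts (14). ∎

**Proof of Theorem 2:** It remains to express $F$ through scalar responses. Let $\mathcal G\subset\{\pm1\}^d$ be a four-wise independent multiset of polynomial size [1]. For uniform $g\in\mathcal G$, the variable $g^T\lambda$ has second moment $\|\lambda\|^2$ and fourth moment at most $3\|\lambda\|^4$. Hölder's inequality gives

$$\tfrac13\|\lambda\|^p\le\mathbb E|g^T\lambda|^p\le\|\lambda\|^p .$$

Let the rows of $X$ be $q$ copies of each form $r\mapsto g^T\lambda_e$ and $|\mathcal G|$ copies of each form $r\mapsto(c_j)_a$. The energy of a filter $r$ then lies between $q|\mathcal G|F(r)/3$ and $q|\mathcal G|F(r)$. With $\theta=q|\mathcal G|md$, the Sharing Lemma gives

$$\mathrm{OPT}\le4\theta\ \text{ in the YES case},\qquad\mathrm{OPT}>C\theta/3\ \text{ in the NO case}.$$

The matrix has polynomial size, and $C$ was arbitrary. Its entries are bounded rationals with a bounded common denominator. We clear the denominator and rescale $\theta$ accordingly.

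Whitening by Observation 3 changes the objective to $\kappa^2\|XR\|_p^p+\kappa^p\|X'R\|_p^p$, with entrywise norms. The quantity $\|X'R\|_p^p$ is bounded by a polynomial in $K$, uniformly in $R$. Since $p<2$, a polynomially bounded $\kappa$ makes the second term at most $\kappa^2\theta$. The gap is then at least $C/15$.

For an energy satisfying (4), multiply the data by a polynomially bounded integer so that the additive term $c_0TK$ is negligible. This loses only a constant factor depending on $c_2/c_1$. ∎

## 4. Discussion

Restricting a filter bank to rotations of one basis takes the partition function out of the learning objective. The optimization that remains is still hard in the worst case. For finite scale mixtures, the elementary bound of [21] is the best additive guarantee that any efficient algorithm can offer, unless P = NP. For power energies, constant factor guarantees fail exactly when $p<2$, which is the range used to model sparse responses.

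Our instances are constructed, and they do not show that rotations are hard to learn from natural images. They show that a better guarantee must assume more about the data than whiteness. Theorem 1 and Corollaries 1 and 2 use numbers with polynomially many bits, while Theorem 2 needs only polynomially bounded integers.

Two questions are left open here. For $p<2$, the best efficient approximation factor exceeds every constant and is at most $K^{1-p/2}$, and we do not know where it lies in between. Our proof of Theorem 2 also relies on learning a complete basis, so it gives no lower bound for a single filter.
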